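# Exact Dynamic Knapsack in Almost Linear Time per Update, with an Application to Tree Simplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic programming table of a 0–1 knapsack problem with integer capacity R absorbs a new item in O(R) time, but offers no comparable way to remove one. We show that online insertions and deletions can both be handled in O(R^{1+ε} + log n) amortized time, for every fixed ε > 0, while the exact optimum is maintained for all capacities up to R. The algorithm is randomized (Monte Carlo), and benefits may be arbitrary real numbers. Under the Strong Exponential Time Hypothesis the exponent is optimal up to ε. The result extends to tree knapsack problems with impostors, at a factor of 2^q, when the changing nodes are leaves without impostors below q fixed parents. The same update time for arbitrarily many parents would give an O(N^{3/2+ε}) algorithm for (max,+)-convolution.

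## 1. Introduction

The 0–1 knapsack problem (KP) with n items and capacity R is solved in O(nR) time by dynamic programming [3]. Depth-first dynamic programming gives the same bound for the tree knapsack problem (TKP) [4, 11]. Correa, Marsic and Sun [6] extended it to the exclusive multiple choice tree knapsack problem (EMCTKP), in which a subtree may be replaced by an *impostor*.

In their application the data change whenever a viewer moves through a scene. They reuse the part of the table that precedes the first modified node, and their Lazy Iterative Arrangement heuristic moves recently modified nodes to the end of the order. This helps when updates repeat, but guarantees nothing otherwise. The difficulty is already present in KP, where the tree has depth one.

The best exact method we know for arbitrary online updates, apart from recomputation, is a balanced tree of (max,+)-convolutions. It takes Õ(R²) time per update. Subquadratic convolution [1], in a version due to Liu (see [16]), lowers this to Õ(R^{1.834}) for polynomially bounded integer benefits. Time Õ(R) follows from the reduction of Peng and Rubinstein [13] if the order of deletions is known in advance. Faster updates are known for approximate solutions [8, 10]. Saleh and Seddighin [15] showed that amortized time R^{1−Ω(1)} would refute the Strong Exponential Time Hypothesis, even for subset sum.

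We make two contributions: (1) we close the gap for KP, up to a factor R^ε; and (2) we carry the result over to spatially coherent updates of trees, and give a barrier for general ones.

Like the heuristic of [6], our algorithm moves troublesome items to the end of the computation. It finds them by sampling, before they are updated. Postponing congested elements comes from dynamic shortest paths [14], as does building optimal solutions from optimal parts [7]. Making a random choice that the adversary is unlikely to hit is familiar from dynamic matching [2]. Our sampling arguments use the sparsity of one-inclusion graphs [9] and backward analysis in the style of [5]. The last step uses the join algorithm of [12].

Section 2 defines the problem and the data structures. Section 3 shows how a table is reused after deletions, and Section 4 how postponed items are put back. Section 5 proves the main theorem, Section 6 treats trees, and Section 7 concludes.

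## 2. Definition of the Dynamic Problem

DEFINITION 1. In *dynamic KP*, R is fixed and the item set is initially empty. An item z has an integer cost 1 ≤ r_z ≤ R and a real benefit b_z. An update inserts or deletes one item. After each update we must report, for every r ≤ R, the maximum benefit of a subset of cost at most r.

THEOREM 1. *For all constants ε, c > 0, dynamic KP can be solved in O(R^{1+ε} + log n) amortized time per update, where n bounds the number of items. Each report is correct with probability at least 1 − R^{−c}. Benefits are only added and compared, at unit cost.*

We assume that R exceeds a suitable constant, and write L = ⌈log₂(R+1)⌉.

Only the ⌊R/w⌋ best items of each cost w matter. We keep them in O(R log R) *slots*, so that an update changes O(1) slots after O(log n) time. Fix constants s ≥ 2 and 0 < κ < 1/2, and let K = ⌈R^κ⌉. Add empty slots so that the slots are the leaves of a complete K-ary tree. This tree has constant depth and at most K·O(R log R) ≤ R² leaves.

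For a set A of occupied slots, let opt(A, r) be the subset of cost exactly r with maximum benefit, if one exists. Ties are broken lexicographically. Exchanging one part of a solution gives:

OBSERVATION 1. If X = opt(A, r) and A′ ⊆ A, then X ∩ A′ is the optimal subset of A′ for its own cost.

For each node of the K-ary tree we design a structure that accepts changes to the node's slots and outputs all sets opt(A, r). Each set is recorded by its benefit and K pointers to outputs of child structures. A slot may also carry a numerical *label*, and each record stores the sum of its labels. Changing a label counts as a change. Records are never overwritten.

Membership in a recorded set is tested in constant time. Two optimal subsets of the same set are equal exactly when their costs are equal. We can therefore list their differences from left to right, by following pointers, in O(K) time per difference.

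Fix a node, and let V_1, …, V_K be the slot *groups* of its children.

DEFINITION 2. The *table of order j* of A has a *cell* (e, r) for each set e of j groups and each 0 ≤ r ≤ R. The *entry* in this cell is opt(A ∩ ⋃_{a∈e} V_a, r); the cell is *empty* if there is none. The table of order 1 consists of the K *group tables*.

By Observation 1, an entry is determined by its j group costs.

DEFINITION 3. A *maintainer of order j* starts with empty slots and accepts changes and queries. A query returns the table of order j and the group tables. The maintainer has *resolution* Δ and *unit cost* U if u changes and q queries take time at most U(u + Δq).

K child structures form a maintainer of order 1 and resolution 1, and this maintainer supports labels. The main work is to raise the order.

PROPOSITION 1. *Let 2 ≤ j ≤ s and let δ > 0 be constant. Suppose that there are maintainers of orders 1 and j − 1 with resolution 1 and unit cost Λ ≥ K^{s+3}R. Then there is one of order j with resolution 1 and unit cost O(R^δ Λ).*

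Until Section 5.2, P(A) denotes the table of order j, and N ≤ K^s(R+1) is its number of cells. A pass over a table that spends K·polylog(R) time per cell takes O(Λ) time.

All guarantees refer to operation sequences of polynomial length that are fixed in advance. They hold *with high probability* (w.h.p.), meaning with probability 1 − R^{−c} for as large a constant c as we wish.

Every auxiliary structure uses its own random bits. A correct answer of a maintainer is determined by its instance. Hence, in the execution where all such answers are replaced by correct ones, each structure receives operations independent of its own bits. We analyze that execution. By a union bound, the real execution agrees with it w.h.p.

## 3. Reusing a Table after Deletions

A deleted item may belong to every optimal solution. Those solutions are still useful, because removing the item leaves them optimal for smaller costs. Information is lost only when two of them become equal.

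### 3.1. MARKS

DEFINITION 4. View a family of sets as a binary trie with one level per slot. A *marking* selects edges so that every node has at most one unselected outgoing edge. The *marks* of a set are the slots of the selected edges on its path.

PROPOSITION 2. *Consider a family of at most R + 1 sets.*

*(a) It has a marking with at most L marks per set. At most (R+1)L pairs of its sets differ in exactly one slot.*

*(b) Given a marking and a set D of slots, the sets with no mark in D remain distinct when D is removed. They keep their marks in a marking of the resulting family.*

*(c) A marking of a subfamily with at most k marks per set extends to the whole family. The old sets keep their marks, and the others have at most k + L + 1.*

*Proof.* (a) At each node select all edges except one that leads to the most leaves. Each selected edge at least halves the number of leaves. If two sets differ only in z, then z is a mark of one of them, and that set and z determine the pair.

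(b) In the trie of these sets, each node at a level in D has only one outgoing edge, which is unselected. Relabel these edges by 0.

(c) Select every new edge that leaves an old node, and use the rule of (a) at new nodes. ∎

A *snapshot* consists of a set A, the table P(A), and a marking of each group table. The marks of an entry are the marks of its j parts. The *load* of a slot is the number of entries that have it as a mark.

Let A′ ⊆ A. An entry *survives* if it has no mark in A ∖ A′. By Observation 1 and Proposition 2(b), the survivors restrict to distinct entries of P(A′). A cell is *open* if it is nonempty in P(A) and receives no survivor. Every nonempty cell of P(A′) holds a survivor or is open, and

  number of open cells ≤ Σ_{z∈A∖A′} load(z).  (1)

We mark the group tables of A′ by applying Proposition 2(b) and then (c). Survivors keep their marks. Sorting the group tables and comparing neighbors yields these markings in O(Λ) time. Updating the survivors takes O(Λ) time per removed slot.

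We will derive snapshots from one another only a constant number of times. Thus every entry has at most k = O(L) marks.

### 3.2. THE ARRANGEMENT ALGORITHM

The next procedure removes further slots so that all expected loads remain small. It has an integer parameter T ≤ Λ. Put τ = N/T and μ(z) = τ + load(z), where loads refer to the parent snapshot. In a call *without parent*, the input is just a set A. Then all cells are open, all loads are zero, and markings come from Proposition 2(a).

```
ALGORITHM Random_Arrangement
Input: a parent snapshot on A, and D ⊆ A
Output: a set A′ ⊆ A \ D with marked group tables
begin
  A′ := A \ D;
  choose t uniformly from {0, ..., T − 1};
  repeat t times
    choose a cell and an index i ∈ {1, ..., k} uniformly;
    if the cell is open for A′ then
      compute its entry X in P(A′);
      if X exists and has an i-th mark z then
        with probability τ/μ(z), remove z from A′;
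end
```

Markings are always derived directly from the parent. Maintainers of orders 1 and j − 1 follow A′. One entry is then found in O(Λ) time, by trying the R + 1 ways to divide its cost between one group and the other j − 1.

Let Φ_t be the sum of μ(z) over the slots of A that are missing after t trials, plus N if there is no parent. The *effort* of a call is its final value of Φ/τ plus the number of entries it computes. The effort bounds the number of removed slots, and τ times the effort bounds the number of open cells. The call takes O((effort + 1)Λ) time.

PROPOSITION 3. *The expected effort is at most 6Φ_0/τ. For every slot z, the new value μ′(z) satisfies E μ′(z) ≤ (k+1)μ(z).*

*Proof.* Imagine that all T trials are performed. After t trials, let ν_t(z) count the open cells whose entry has mark z. The next trial removes z with probability

  ν_t(z)/(Nk) · τ/μ(z) = ν_t(z)/(Tkμ(z)).

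By (1), Σ_z ν_t(z) ≤ kΦ_t. Hence EΦ_{t+1} ≤ (1 + 1/T)EΦ_t, and EΦ_t ≤ 3Φ_0 for t ≤ T. The expected number of trials that hit an open cell is at most 3TΦ_0/N = 3Φ_0/τ. This proves the first claim.

A slot is removed at most once, so Σ_{t<T} Eν_t(z) ≤ Tkμ(z). At the uniform stopping time we therefore have Eν_t(z) ≤ kμ(z). Survivors contribute at most the old load. ∎

### 3.3. HANDLING ITEMS OUTSIDE THE TABLE

Let x ∉ A. In this subsection we consider only cells whose groups include that of x. An entry Y of P(A) *allows 0* if Y is an entry of P(A + x), and *allows 1* if Y + x is. Two comparisons within P(A) decide this. If Y allows exactly one value, that value is *forced*. Let c_x(A) count the entries that allow both.

A cell (e, r) is *irregular* for x in either of two cases:

- its entry has no forced value;
- it is empty, while (e, r − r_x) is nonempty.

Entries of P(A + x) correspond to pairs consisting of an entry of P(A) and a value it allows. The cells that become nonempty are the irregular empty ones. Their number is thus c_x(A) minus the number of entries that allow nothing. Consequently, **exactly 2c_x(A) cells are irregular**.

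PROPOSITION 4. *Given a snapshot on A, its irregular cells for x, and the survivors and ℓ open cells for A′ ⊆ A, we can list a set E_x of O(ℓ + c_x(A)) cells in K·polylog(R) time per cell. It contains the open cells. Every cell outside E_x is regular for x in P(A′), and if nonempty it holds a survivor whose forced value is unchanged.*

*Proof.* Call a cell *special* if it is open, or is an irregular empty cell of P(A), or receives a survivor that had no forced value. Every other cell is either a regular empty cell of P(A) or receives a survivor with a forced value. In the latter case call it a 0-cell or a 1-cell accordingly. By Observation 1, a survivor still allows every value it allowed before.

For each e, arrange the cells along the lines r, r + r_x, r + 2r_x, …. A 1-cell has a successor, since Y + x has cost at most R. The successor is not a 0-cell, as P(A′ + x) would then have two entries in one cell. Nor is it a regular empty cell of P(A). So every maximal run of 1-cells ends just before a special cell.

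It follows that the 1-cells form a suffix of each stretch of nonspecial cells that precedes a special cell. We sort the special cells along their lines and find the start of each run by binary search. Let E_x consist of the special cells, the starts of runs, and the predecessors of both.

A 1-cell outside E_x follows another 1-cell. Its position in P(A′ + x) is therefore taken by a set containing x, so it does not allow 0. A 0-cell outside E_x has no successor or is followed by a 0-cell, so it does not allow 1. An empty cell outside E_x had no nonempty predecessor in P(A), and has none in P(A′). ∎

## 4. Putting Postponed Items Back

Fix a large constant d, and put

  α = ⌈R^{1/(3d²(d+1))}⌉, β = α^{6d(d+1)}.

Then β^d ≥ R² and β = O(R^{2/d}). Every fixed power of L is o(α).

Let Δ be a power of β. We assume a *coarse* maintainer of order j with resolution βΔ and unit cost U′, and use it to obtain resolution Δ.

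A *list over A* holds at most one set per cell. Each set is a union of entries of the group tables of A and is named by its j group costs. To *clean* a collection of such names, we discard the invalid ones and keep the best set in each cell. Cleaning never discards an entry of P(A).

DEFINITION 5. An *inserter of size m* holds disjoint sets B and C of occupied slots, initially empty, with |C| ≤ m. A change alters the item or the membership of one slot. A query supplies a list over B and receives a list over B ∪ C. For each query and each entry X of P(B ∪ C), the following must hold w.h.p.: whichever list is supplied, if it contains X ∩ B, then the answer contains X.

Unit cost at resolution Δ is defined as for maintainers. Let m₀ be the least power of β that is at least the number of slots of the node.

PROPOSITION 5. *For every power m ≤ m₀ of β, there is an inserter of size m with resolution Δ and unit cost at most α^{6d}(β³Λ + U′). The coarse maintainer is not used if m ≤ β³Δ.*

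Suppose first that m ≤ β³Δ. We add the slots z of C one at a time. Each name produces two names, with and without r_z added to the cost of the group of z, and we clean. A maintainer of order 1 follows these steps, which are undone afterwards. A query costs O(β³ΔΛ), as required.

For larger m we proceed by induction. Lists will never influence the changes sent to any structure, so the independence described in Section 2 is preserved.

### 4.1. THE RANDOM CHAIN

Let Γ = c₁L and η = c₂/L³, where c₁ is a large constant and c₂ > 0 is a small one. Give each slot z a permanent, independent, uniform priority u_z ∈ [0, 1]. Put

  p_0 = 1/(10m), w_i = min(p_i, 1 − p_i), p_{i+1} = p_i + ηw_i,

and stop at the first index I with 1 − p_I ≤ 1/(10m). Then I = O(L/η). Define

- the *core* J_i = B ∪ {z ∈ C : u_z ≤ p_i};
- the *pool* Q_i = {z ∈ C : p_i < u_z ≤ p_i + w_i};
- the *block* H_i = J_{i+1} ∖ J_i, which is a random η-sample of the pool.

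At a given query, J_0 = B and J_I = B ∪ C with probability at least 0.8. If this fails, the chain returns an empty list. Otherwise it applies I *steps*, where step i turns a list over J_i into a list over J_{i+1}. The inserter runs O(log R) independent chains and cleans the union of their answers.

### 4.2. ONE STEP

A step divides time into *epochs* of T = m/β² changes to (B, C). Note that T ≤ Λ and T ≥ βΔ. Let J, Q and H be the core, pool and block at the start of the epoch, with the items they had then. A slot becomes *dirty* when it is changed during the epoch.

The step keeps sets Z_1 ⊆ Q and Z_2 ⊆ H of *postponed* slots, both empty at the start of the epoch. A slot of H is *retained* if it is neither dirty nor postponed.

**Snapshots.** Let t_g = T/α^g for 0 ≤ g ≤ h, where t_h = βΔ. The number h is bounded by a constant. After t changes of the epoch, with 0 ≤ t < T, we rebuild every snapshot A_g for which t_g divides t, in increasing order of g:

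- A_0 is obtained by Random_Arrangement from J, without parent.
- For g ≥ 1, A_g is obtained from the parent A_{g−1}, with D the set of its dirty slots. These were all changed since A_{g−1} was built.

Before a call, we undo the removals made for the discarded snapshots. After the call, a coarse maintainer is moved to A_g and supplies P(A_g).

Each snapshot also stores the irregular cells of every retained slot. For each entry and each of its groups, it stores the *forced cost*: the total cost of the retained slots of that group whose forced value is 1.

For A_0 we compute these data directly. For later snapshots we copy them from the parent and recompute only at the cells of each E_x, using Proposition 4. When a slot ceases to be retained, we subtract its contribution from all current snapshots.

After building a snapshot A we apply the following rule.

**Rule A.** For λ = 1, 2, 4, … up to N: if at least 8N/λ retained slots x have c_x(A) ≥ λ, put all of them into Z_2.

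Afterwards, the sum of c_x(A) over the retained slots is O(NL).

**Queries.** Let G be A_h without its dirty slots. Let W consist of G and the slots of Q ∖ Z_1 that are not dirty. In each group table of W, put two entries in the same *class* if they have the same intersection with G. The least costly entry of a class is its *representative*.

**Rule B.** While some entry differs from its representative in at least Γ slots, put the first Γ such slots into Z_1 and update W.

The label r_z·[z ∈ G] on the slots of W identifies the classes. The same label on J_i lets us intersect the members of a list with G. Let B′ consist of G and the retained slots, and let C′ = J_{i+1} ∖ B′. Maintainers of order 1 hold J_i, G, W and B′.

```
ALGORITHM Step_Query
Input: a list over J_i
Output: a list over J_{i+1}
begin
  find the survivors of A_h in G and the open cells;
  apply Rule B;
  compute E_x for every retained x, by Proposition 4;
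  intersect the input sets with G, add the survivors, and clean;
  for each set Y of this list whose parts all have a class do
    E(Y) := {retained x in the groups of Y : the cell of Y is in E_x};
    extend Y to B′ within its groups:
      on E(Y), copy the representatives of the classes of its parts;
      on the other retained slots, use the forced values;
    record the group costs of this extension,
      and of each set obtained by flipping one slot of E(Y);
  clean the recorded names over B′;
  pass this list to an inserter of size m/β holding (B′, C′);
  return its answer;
end
```

The group costs of an extension are obtained from the stored forced costs by corrections on E(Y). If the cell of Y is open, then E(Y) contains all retained slots of its groups, and no stored cost is needed. Thus processing Y takes K·polylog(R)·(1 + |E(Y)|) time.

The smaller inserter is brought up to date at queries, with removals from C′ sent first.

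**Giving up.** The step returns empty lists for the rest of the epoch as soon as the total effort of its calls exceeds α²T. It also returns an empty list at any query with more than αβΔτ open cells.

### 4.3. ANALYSIS

The removed slots depend on the priorities, so G is not a random sample. The next proposition overcomes this by a union bound over all possible histories.

PROPOSITION 6. *In any epoch, w.h.p. |Z_1| + |Z_2| = O(α²TL).*

*Proof.* The *history* of an epoch lists the slots removed by each completed call. There are O(T) calls and at most α²T removals, so there are R^{O(α²T)} possible histories. The dirty slots are fixed in advance.

*The set Z_1.* Condition on J ∪ Q. Each of its slots lies in Q independently with probability at most 1/2.

An application of Rule B is described by the time, a group and the costs of two entries. This takes O(L) bits. Given the history and the earlier applications, we know W, because W is J ∪ Q without the removed, dirty and Z_1 slots. Hence the description determines the Γ new slots.

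So the slots postponed by the first α²T applications form one of R^{O(α²T)} sets of size Γα²T that are determined by J ∪ Q. These slots all lie in Q, since each pair of entries agreed on G. For any one such set, this has probability at most 2^{−Γα²T}. If c₁ is large, then w.h.p. there are fewer than α²T applications.

*The set Z_2.* For the analysis only, draw a set S ⊆ J ∖ B by including each slot independently with probability σ = 1/(4L). For each application of Rule A, with snapshot A and threshold λ, consider

  {x ∈ S ∪ H : c_x(A ∖ S) ≥ λ/2}.

Let M be the union of these sets. We first fix the execution and take expectations over S alone.

Suppose that x is postponed by this application. For each e, mark the entries counted by c_x(A) as in Proposition 2(a). Each has a mark in S with probability at most 1/4. Those with no such mark restrict to distinct entries counted by c_x(A ∖ S). By Markov's inequality, x ∈ M with probability at least 1/2. Therefore

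  E|M ∩ H| ≥ |Z_2|/2.  (2)

Next, by the independence of the choices in S and Proposition 2(a),

  E Σ_{x∈S∩A} c_x(A ∖ S) = σ/(1−σ) · E Σ_{x∈A∖(S∪B)} c_x((A ∖ S) − x) ≤ σNL/(1−σ) ≤ N/3.

The application thus contributes at most N/λ expected slots of S ∩ A to M, while it postpones at least 8N/λ slots. The slots of S that lie outside some snapshot appear in the history. Hence

  E|M ∩ S| ≤ |Z_2|/8 + α²T.  (3)

Now let the priorities be random as well, and condition on J ∖ S and S ∪ H. Each slot of S ∪ H lies in S independently with probability σp_i/(σp_i + ηw_i) ≥ 1/2. For any fixed M′ ⊆ S ∪ H,

  E (3/2)^{|M′∩H| − 2|M′∩S|} ≤ ((3/2 + 4/9)/2)^{|M′|} ≤ 1.

Under this conditioning, M is determined by the history and by the thresholds used at each snapshot. This leaves R^{O(α²T)} possibilities. By Markov's inequality and a union bound, w.h.p. all of them satisfy

  |M′ ∩ H| − 2|M′ ∩ S| = O(α²TL).  (4)

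By Markov's inequality again, w.h.p. the priorities are such that (4) holds for all possibilities with probability at least 1 − R^{−2} over S. There are at most R² slots, so E(|M ∩ H| − 2|M ∩ S|) = O(α²TL). Together with (2) and (3), this gives |Z_2|/4 = O(α²TL). ∎

Every slot of C′ is dirty, removed or postponed. Hence |C′| ≤ α³T ≤ m/β, as the smaller inserter requires.

*Proof of Proposition 5.*

*Giving up is rare.* Induction with Proposition 3 gives Eμ(z) ≤ (k+1)^{g+1}τ in snapshot A_g, for every fixed z. The changed slots are fixed in advance. A call for A_g with g ≥ 1 therefore has expected effort at most 6t_{g−1}(k+1)^g, and it is made T/t_g times per epoch. The call for A_0 has expected effort at most 6T. So the expected total effort is Õ(αT).

At a query, fewer than βΔ changes have occurred since A_h was built. By (1), the expected number of open cells is Õ(βΔτ). Thus the step gives up at a given query with probability Õ(1/α).

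*Correctness.* Fix a query and an entry X of P(B ∪ C). Suppose that the input list of step i contains X ∩ J_i and that the step does not give up. By Observation 1, Y = X ∩ G is an entry of P(G), so it is in the cleaned list.

Each group part of X ∩ W is an entry of a group table of W. It belongs to the class of the corresponding part of Y. By Rule B, X differs from these representatives in at most sΓ slots altogether, all of them in Q.

The snapshots, the decision to give up, Z_1 and the representatives depend on J and Q. They do not depend on which slots of Q form H. Hence two of the differing slots lie in H with probability at most (sΓη)².

Suppose that at most one does. For a retained x ∉ E(Y) in the groups of X, the set X ∩ (G + x) is an entry of P(G + x). By Proposition 4, X takes the stored forced value at x. On E(Y), X differs from the representatives in at most one slot. So X ∩ B′ is recorded. The smaller inserter then returns X ∩ J_{i+1} w.h.p.

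None of these failure events depends on the supplied list. A chain fails for X with probability at most

  0.2 + I·((sΓη)² + Õ(1/α)) = 0.2 + O(ηL³) + o(1),

which is below 1/2 for small c₂. The O(log R) chains give success w.h.p.

*Running time.* The first epoch starts with no items and needs no snapshots: B′ is empty and |C′| < T. We charge each later epoch to the T changes of its predecessor. The costs are as follows.

- The calls to Random_Arrangement, including undoing them, cost O(α²TΛ) per epoch.
- The coarse maintainer receives O(α²T) changes and O(T/(βΔ)) queries. This costs O(α²TU′).
- A snapshot with ℓ open cells has Σ_x |E_x| = O(ℓm + NL), by Rule A. Here ℓ is at most τ times the effort, and τm = β²N. Maintaining the stored data therefore costs O(α²Tβ²Λ).
- By Proposition 6, the sets held by the other maintainers and by the smaller inserter undergo O(α³T) changes per epoch, including the passage to the next epoch. Rule B and the subtraction of forced costs take O(α³TΛ) time.
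- At a query that is answered, ℓm ≤ αβ³ΔN. Apart from Rule B and the smaller inserter, the query costs O(αβ³ΔΛ).

There are only polylog(R) steps in all the chains. The unit cost f(m) therefore satisfies

  f(m) ≤ α⁵(β³Λ + U′ + f(m/β)).

The recursion has depth at most d and ends with cost O(β³Λ). This gives the stated bound. ∎

## 5. The Dynamic Algorithm

### 5.1. REFINING THE RESOLUTION

*Proof of Proposition 1.* Take an inserter of size m₀, with B empty and C the set of all occupied slots. Supply the list that holds the empty set for each e. W.h.p. the answer contains every entry of P(C), and so equals P(C).

By Proposition 5 this is a maintainer of order j and resolution Δ, with unit cost

  U_Δ ≤ α^{6d}(β³Λ + U_{βΔ}).

The last term is absent when Δ = β^d. Descending through the d + 1 resolutions gives

  U_1 = O(α^{6d(d+1)}β³Λ) = O(β⁴Λ) = O(R^{8/d}Λ).

Choose d ≥ 8/δ. ∎

### 5.2. JOINING THE GROUPS

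We use the following case of the theorem of Ngo, Porat, Ré and Rudra [12]. Let s be constant, and take s + 1 attributes. Suppose that for each attribute we are given a relation of size at most R + 1 on the other s. Then the tuples whose projections lie in all these relations number at most (R+1)^{1+1/s}, and can be listed in Õ(R^{1+1/s}) time.

PROPOSITION 7. *From the table of order s and the group tables, all sets opt(A, r) can be computed in O(K^{s+3}R^{1+1/s}) time.*

*Proof.* For a = 0, 1, …, K − s, and each s-element set e ⊆ {a+1, …, K}, we compute the optimal sets on the groups {1, …, a} ∪ e. They are given for a = 0. The case a = K − s is our goal.

For a ≥ 1, take as attributes the total cost in the groups 1, …, a and the cost in each group of e. If we omit the first attribute, what remains is e, whose optimal sets are given. If we omit a group of e, what remains was treated at stage a − 1. Each of these s + 1 families supplies a relation of size at most R + 1.

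By Observation 1, the cost tuple of every optimal set belongs to their join. Each tuple of the join determines one set, made of its optimal parts. We list the join and keep the best set for each total cost. There are at most K^{s+1} joins, and each tuple takes O(K) time. ∎

*Proof of Theorem 1.* A leaf of the K-ary tree needs O(R) time per change. Suppose that the children of a node need amortized time U. Applying Proposition 1 for j = 2, …, s gives a maintainer of order s with unit cost O(R^{sδ}(U + K^{s+3}R)).

After every change we query it and apply Proposition 7. One more maintainer of order 1 carries the node's labels and supplies the output pointers. The node therefore needs amortized time

  O(R^{sδ}(U + K^{s+3}R^{1+1/s})).

The tree has depth at most 2/κ. The time at the root is thus O(R^{1+ξ}), where

  ξ = 1/s + κ(s+3) + 2sδ/κ.

Choose s, then κ, then δ, so that each term is at most ε/3. Prefix maxima of the benefits give the required report.

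We rebuild the structure from the current slots after every R² updates, which does not affect the amortized bound. Between rebuildings, the number of internal operations is polynomial in R, with an exponent independent of c. The union bounds are therefore valid. If the time bound is ever exceeded, we stop until the next rebuilding and count this as an error. ∎

The output records also describe an optimal solution for every capacity. Correct outputs are determined by the updates, so the theorem remains true when each update is chosen after seeing the earlier outputs.

## 6. Dynamic Tree Simplification

In EMCTKP [6], nodes and impostors have positive integer costs and benefits. A node or one of its impostors may be selected only if the parent node itself is selected, and at most one of these alternatives may be chosen. TKP is the case without impostors. Theorem 1 gives a guarantee for updates that are confined to a few places in the tree.

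PROPOSITION 8. *Fix q nodes of an EMCTKP tree with n nodes and impostors. Suppose that every update inserts, deletes or modifies a leaf without impostors whose parent is one of these nodes. After O(2^q(n+R)R^{1+ε}) preprocessing, the optimum for all capacities up to R can be maintained in O(2^q(R^{1+ε} + log n)) amortized time. Here n also bounds the size at later times, ε > 0 is fixed, and each report is correct with probability at least 1 − 2^q R^{−c}.*

*Proof.* Call such leaves *variable*, and the rest of the tree *static*. For each subset Σ of the q nodes, let t_Σ(w) be the best benefit of a static solution of cost at most w that selects every node of Σ. The depth-first algorithm of [6], with Σ and its ancestors forced, computes these values in O(nR) time.

Create an instance of dynamic KP with capacity 2R + 1. It contains the variable leaves with parents in Σ. For each feasible w ≤ R, it also contains an item of cost R + 1 + w and benefit Ω + t_Σ(w). The symbol Ω exceeds every sum of ordinary benefits.

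At most one of these large items fits. At capacity R + 1 + r, one is selected whenever Σ is feasible with capacity r. The optimum is then Ω plus the best benefit of a solution that selects all of Σ and uses variable leaves only below Σ. We take the maximum over the feasible sets Σ. ∎

Some restriction on the updates appears to be necessary.

PROPOSITION 9. *Suppose that the TKP optimum for all capacities up to R can be maintained under arbitrary changes of leaf benefits, with preprocessing time O(nR^γ) and amortized update time O(R^γ), where γ ≥ 1. Then the (max,+)-convolution of two integer sequences of length N can be computed in O(N^{1+γ/2}) time.*

*Proof.* We may assume that N = v². Adding the same linear function to both sequences makes them strictly increasing. Cut each into v pieces of length v.

Give the root cost 1. For each piece, give it a child of cost 2v and benefit 1. Below that child put:

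- a *switch*, which is a leaf of cost 1 and benefit 1;
- a path of v − 1 nodes of cost 1, whose benefits are the consecutive differences of the piece.

Let R = 6v + 1. Choose one piece from each sequence, and raise the benefits of their switches above the sum of all other benefits.

At capacity 4v + 3 + w, where 0 ≤ w ≤ 2v − 2, an optimal solution contains both switches and has no room for a third child. It divides the remaining w units between the two paths. Up to a known constant, its benefit is entry w of the convolution of the two pieces.

All v² pairs of pieces are handled with O(v²) updates, in a tree with O(v²) nodes. The total time is O(v^{2+γ}). ∎

Update time R^{1+ε} for general trees would therefore give convolution time N^{3/2+ε/2}. For polynomially bounded integers on machine words of logarithmic length, the best exponent we know is about 1.834 (see [16]).

## 7. Conclusions

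We have shown that the exact solutions of a 0–1 knapsack problem can be maintained under arbitrary online updates in R^{1+ε} amortized time, apart from a logarithmic term. Up to the factor R^ε, this matches both the time to write the table and the conditional lower bound of [15]. Postponing the right items thus gives a guarantee without any assumption of temporal coherence. For trees, the guarantee holds when the changing nodes are plain leaves below a constant number of parents.

The constants grow very quickly as ε decreases, and we have not implemented the algorithm. Our search along lines uses the fact that an item has only two states, so the case of changing leaves with impostors remains open. Deterministic and worst-case bounds are open as well.
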